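# Critical width for non-perturbative $\phi^4_2$ theory on distinct neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sen and Vaidya improved $\phi^4$ perturbation theory on a cosine network by evaluating the four fields at a vertex on distinct neurons. We ask how many neurons this vertex needs beyond perturbation theory. With Gaussian output weights, its partition function is infinite at every width $N\ge4$. We then take amplitudes determined by the momenta, on a two-dimensional torus of fixed area $V$, with fixed mass $m>0$ and coupling $\lambda>0$. As the cutoff $\Lambda$ is removed, we find sharp critical widths. Above them the generating functional converges to that of $\phi^4_2$, and below them the partition function diverges. For uniformly sampled momenta, the critical width is of order $\Lambda^4/\ln\Lambda$ and marks a first-order condensation that no order of perturbation theory detects. A different sampling lowers it to $\lambda V\ln(\Lambda/m)/4\pi^2$. This value, including the constant, is optimal among networks of independent, identically distributed cosine neurons with the exact cutoff propagator.

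## I. Introduction

Neural network field theory (NNFT) replaces an integral over fields by an integral over network parameters [1,2]. For a scalar field, the usual network is a single layer of $N$ cosine neurons with random momenta below a cutoff $\Lambda$. Interactions enter by reweighting the parameter distribution.

Sen and Vaidya [3] found that the $1/N$ corrections to $\phi^4$ theory are enhanced by powers of the cutoff. To reduce them, they removed from $\phi^4$ every term in which a neuron occurs more than once. They argued that the remaining non-Gaussian corrections are small in $d$ dimensions when $N\gg(\Lambda\xi)^d$, with $\xi$ the correlation length. They left open whether such a network can define the theory non-perturbatively.

Their vertex is linear in each neuron, so it is not positive, and it is not a function of the total field. This raises two questions:

1. At which widths does the distinct-neuron vertex give a stable ensemble with the correct continuum limit?
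2. How small can the width be made by choosing the distribution of the neurons?

The closest rigorous work is Frank's construction of finite-volume $\phi^4_2$ [4]. It uses the Wick-ordered vertex with frozen momenta and phases, and assumes a total width at least of order $\Lambda^4\ln\Lambda$. Lattice $\phi^4$ theory has been realized with one correlated amplitude per site [5]. Zhang [6] introduced a family of momentum distributions with deterministic amplitudes, which we use below. He showed that sampling in proportion to the propagator minimizes the finite-width noise in that family.

Harvey [7] has stressed the need to control effects that are non-perturbative in $1/N$. Loss of normalizability through Wick counterterms is discussed for another network in [8], and condensation of hidden units occurs in Bayesian learning [9]. To our knowledge, the stability of the distinct-neuron vertex has not been studied.

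We answer both questions on a two-dimensional torus of fixed area $V$, at any fixed $m,\lambda>0$. The Gaussian output weights of [3] must first be abandoned, because they make the partition function infinite. With amplitudes determined by the momenta, and $L=\ln(\Lambda/m)$, the critical widths are asymptotically as follows.

| Momentum distribution | Critical width |
|---|---|
| uniform, as in [3] | $\lambda V(\Lambda/m)^4/(32\pi^2L)$ |
| proportional to the propagator, as in [6] | $\lambda VL^2/(4\pi^2\ln L)$ |
| optimal, Eq. (9) | $\lambda VL/(4\pi^2)$ |

Above these widths the generating functional converges to that of $\phi^4_2$. Below them the partition function diverges, and the vertex tends to $-\infty$ in the normalized ensemble. Uniform sampling thus needs almost the square of the width suggested by perturbation theory. Optimal sampling needs only logarithmically many neurons, although the field has of order $\Lambda^2$ modes.

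Section II defines the networks and states the results. Section III studies the vertex in the free ensemble, and Section IV proves a stability criterion. Sections V and VI identify the two instabilities that make the criterion sharp: condensation at zero momentum and pairing at high momentum. Section VII concludes. The main deterministic estimate is proved in the Appendix.

## II. Cosine networks with the distinct-neuron vertex

### A. The networks

We set $m=1$ and work on a square torus of area $V$, with momenta $k\in(2\pi/\sqrt V)\mathbb Z^2$. Write
$$g=\lambda V,\qquad L=\ln\Lambda,\qquad C_k=\frac1{V(k^2+1)},\qquad D_\kappa=\sum_{|k|\le\kappa}C_k .$$
The sum of $C_k$ over the shell $e^{j-1}<|k|\le e^j$ tends to $1/2\pi$, so $D_\Lambda\sim L/2\pi$. A bar denotes the spatial average, and $\|f\|_r=(\overline{|f|^r})^{1/r}$.

Limits are taken as $\Lambda\to\infty$ with $N=N(\Lambda)\to\infty$. The positive constants $c,c'$ may change between lines and depend on fixed parameters, but not on $N$ or $\Lambda$.

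A *cosine network* is a sum of independent, identically distributed neurons,
$$\phi=\sum_{i=1}^N\varphi_i,\qquad \varphi_i(x)=A_i\cos(b_i\cdot x+\theta_i).$$
Here $A_i\ge0$ and $|b_i|\le\Lambda$, and the phase $\theta_i$ is uniform and independent of $(b_i,A_i)$. We require the exact cutoff propagator:
$$\mathbb E\big[\tfrac N2A_i^2;\ b_i=k\big]=C_k\qquad(|k|\le\Lambda).\tag{1}$$

The network has *fixed amplitudes* if $A_i$ is a function of $b_i$. It is then specified by $p_k=\mathbb P(b_i=k)$, and we write
$$B_k=\frac{C_k}{p_k},\qquad A_i^2=\frac{2B_{b_i}}N,\qquad h_k=\frac{gB_k^2}N .\tag{2}$$

### B. The vertex

The vertex of [3] and the generating functional are
$$H=g\,\overline{e_4},\qquad e_4=\sum_{i_1<i_2<i_3<i_4}\varphi_{i_1}\varphi_{i_2}\varphi_{i_3}\varphi_{i_4},\qquad Z_N(J)=\mathbb E\,e^{-H+\int J\phi}.\tag{3}$$
No counterterm is added. We write $Z_N=Z_N(0)$ and call $Z_N^{-1}e^{-H}d\mathbb P$ the *interacting ensemble*.

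In terms of $S_r=\sum_i\varphi_i^r$, Newton's identity reads
$$24e_4=(S_1^2-3S_2)^2-6S_2^2+8S_1S_3-6S_4 .\tag{4}$$
Since $|S_3|\le S_2^{3/2}$ and $S_4\le S_2^2$, we have $e_4\ge-cS_2^2$. Hence
$$-H\le c\Big(\sum_iA_i^2\Big)^2 .\tag{5}$$
If all $A_i\le A$, then $|S_3|\le AS_2$ and $S_4\le A^2S_2$. Young's inequality then gives, for every $\delta>0$,
$$|8S_1S_3-6S_4|\le\delta(S_1^4+S_2^2)+c_\delta A^4 .\tag{6}$$
Equations (4)–(6) also hold for any subset of the neurons.

A set $Q$ of four neurons is *resonant* if $\sum_{i\in Q}\pm b_i=0$ for some choice of signs. Only resonant sets contribute to $H$. A neuron is resonant if it belongs to such a set.

Finally, let $\Omega$ be a product of one-neuron events. Since $H$ is multilinear, Jensen's inequality gives
$$\mathbb E[e^{-H};\Omega]\ge\mathbb P(\Omega)\exp\Big[-H\big(\mathbb E[\varphi_1|\Omega],\dots,\mathbb E[\varphi_N|\Omega]\big)\Big].\tag{7}$$
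This already excludes Gaussian output weights.

**Proposition 1.** Let the neurons be $a_i\,\chi(b_i)\cos(b_i\cdot x+\theta_i)$, with independent centered Gaussian weights $a_i$, bounded momenta, and a bounded function $\chi>0$. Then $Z_N=\infty$ for all $N\ge4$ and $\lambda>0$. This holds in any dimension, on a torus or with the interaction restricted to a bounded open region.

*Proof.* In (7), impose $a_1,a_2,a_3,-a_4\ge t$ and $|\theta_1|,\dots,|\theta_4|\le\pi/2$. The first four conditional means are $t'f,t'f,t'f,-t'f$, where $t'\ge t$ and $f(x)=\frac2\pi\mathbb E[\chi(b)\cos b\cdot x]$. The other means vanish. The function $f$ is analytic and $f(0)>0$, so $\int f^4>0$. Thus $\ln Z_N\ge\lambda t^4\int f^4-O(t^2)$ for all large $t$. ∎

### C. The continuum limit and the critical widths

Let $\Phi$ be the Gaussian free field with propagator $C_k$, and let $\Phi_\kappa$ be its truncation to $|k|\le\kappa$. It is classical [10] that
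$$W_\kappa=\frac g{24}\,\overline{\Phi_\kappa^4-6D_\kappa\Phi_\kappa^2+3D_\kappa^2}\tag{8}$$
converges in mean square to a variable $W$, and that $e^{-W}$ has all moments. The generating functional of $\phi^4_2$ is $Z(J)=\mathbb E\,e^{-W+\int J\Phi}$.

A sequence of networks *realizes $\phi^4_2$* if $Z_N(J)\to Z(J)$ for every smooth real $J$. All smeared correlators of the interacting ensemble then converge.

The sequence *collapses* if $Z_N\to\infty$. Collapse is visible after normalization. The event $H\ge-\frac12\ln Z_N$ has interacting probability at most $Z_N^{-1/2}$, whereas $W$ is finite in $\phi^4_2$.

**Theorem 1.** Fix $\alpha\in[-1,0]$ and $\epsilon\in(0,1)$. Take fixed amplitudes with $p_k\propto C_k^{1+\alpha}$, and put $B=B_0$ and $N_c=gB^2/\ln B$.

- **(a)** If $N\ge(1+\epsilon)N_c$, the networks realize $\phi^4_2$.
- **(b)** If $N\le(1-\epsilon)N_c$, they collapse.
- **(c)** If $N/N_c\to\tau\in(0,1)$, then $\ln Z_N\sim(1-\tau)gB^2$. In the interacting ensemble, the fraction of neurons with $b_i=0$ tends to one and $\|\phi^2/(6B)-1\|_2\to0$, both in probability.

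This is the family of [6]. Uniform sampling is $\alpha=-1$, with $B\sim\Lambda^2/4\pi$. Propagator sampling is $\alpha=0$, with $B\sim L/2\pi$.

**Theorem 2.** Fix $\epsilon\in(0,1)$ and put $N_*=gL/4\pi^2$.

- **(a)** If $N\ge(1+\epsilon)N_*$, then $\phi^4_2$ is realized by the fixed-amplitude networks with
$$p_k\propto\frac{C_k}{\nu_k},\qquad \nu_k=\begin{cases}1,&|k|\le\exp(L^{1/3}),\\ \sqrt{\ln|k|},&\text{otherwise.}\end{cases}\tag{9}$$
- **(b)** If $N\le(1-\epsilon)N_*$, every sequence of cosine networks satisfying (1) collapses, with $\ln Z_N\ge cL^2$ for large $\Lambda$. Here the joint law of momentum and amplitude is otherwise arbitrary.

## III. Free ensemble at finite N

In this section and the next, the amplitudes are fixed. Let $\phi_\kappa$ and $H_\kappa$ be the field and the vertex formed from the neurons with $|b_i|\le\kappa$.

That sums over distinct indices converge to Wick powers is a classical fact about symmetric statistics [11]. We need estimates that are uniform in the cutoff.

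**Lemma 1.** For $\kappa\ge1$, we have $\mathbb E(H-H_\kappa)^2\le c/\kappa$. If $\kappa'\ge\kappa$ and $2B_k/N\le\zeta\le1$ for all $|k|\le\kappa'$, then for every integer $n\ge1$,
$$\big(\mathbb E|H_{\kappa'}-H_\kappa|^{2n}\big)^{1/2n}\le c\,n^4(\kappa^{-1}+\zeta)^{1/2}.\tag{10}$$

*Proof.* Let $f_Q=\prod_{i\in Q}A_i^2$ if $Q$ is resonant and $\kappa<\max_{i\in Q}|b_i|\le\kappa'$, and let $f_Q=0$ otherwise. Put $T=\sum_Qf_Q$.

Multiplying the neurons by independent random signs preserves their law. Given everything else, $H_{\kappa'}-H_\kappa$ is a multilinear form of degree four in these signs, with variance at most $g^2T$. Bonami's inequality [12] states that such a form $F$ obeys $(\mathbb E|F|^r)^{1/r}\le(r-1)^2(\mathbb EF^2)^{1/2}$ for $r\ge2$. The left side of (10) is therefore at most $4gn^2(\mathbb ET^n)^{1/2n}$.

Since $\sum_kC_k^r<\infty$ for every $r>1$, Young's convolution inequality shows that all convolution powers of $C$ are square summable, and hence bounded. By (1) and Cauchy–Schwarz,
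$$\mathbb ET\le c\sum_{|k|>\kappa}C_k\,(C*C*C)_k\le c/\kappa .$$
Taking $\kappa'=\infty$ proves the first claim.

Now fix $r$ neurons, with $1\le r\le4$. Sum $f_Q$ over the sets containing them, and average over the other members. By the same convolution bounds, the result is at most $c\zeta^r$.

As in the moment method of [13], expand $T^n$. The last set meets the union of the preceding sets in some $r$ neurons, chosen among at most $4n$. Averaging over its other members and iterating gives
$$(\mathbb ET^n)^{1/n}\le\frac c\kappa+c\sum_{r=1}^4(4n\zeta)^r .$$
This proves (10). ∎

**Lemma 2.** If $B_k/N\to0$ for each fixed $k$, then $(\int J\phi,H)$ converges in law to $(\int J\Phi,W)$. If the amplitudes are uniformly bounded, every moment of $e^{\int J\phi}$ is bounded.

*Proof.* Fix $\kappa$, and let $\zeta=\max_{|k|\le\kappa}2B_k/N$, which tends to zero. By Lindeberg's theorem, the finitely many Fourier coefficients of $\phi_\kappa$ converge in law to those of $\Phi_\kappa$. The power sums of the retained neurons satisfy
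$$\mathbb ES_2=D_\kappa,\qquad \operatorname{Var}S_2\le\mathbb ES_4\le\zeta D_\kappa,\qquad \mathbb ES_3^2\le\zeta^2D_\kappa,\qquad \mathbb ES_1^4\le3D_\kappa^2+\zeta D_\kappa .$$
By (4), $H_\kappa$ differs from the polynomial (8) evaluated at $\phi_\kappa$ by a term that tends to zero in mean. This proves joint convergence at fixed $\kappa$. By (1) and Lemma 1, the truncation errors vanish in mean square as $\kappa\to\infty$, uniformly in $N$ and $\Lambda$.

For the second claim, $\int J\phi$ is a sum of independent, centered, uniformly bounded terms $\xi_i$ with bounded total variance. Each satisfies $\mathbb Ee^{t\xi_i}\le\exp(c_t\mathbb E\xi_i^2)$. ∎

For the networks of Theorem 1, the condition $N\gg B$ makes all amplitudes small. The proof of Lemma 1, with the lower restriction on the momenta dropped, then bounds every moment of $H$. By Lemma 2, every coefficient of the expansion of $Z_N(J)$ in $\lambda$ converges to its $\phi^4_2$ value. The collapse in the range $B\ll N\le(1-\epsilon)N_c$ is therefore invisible at every order of perturbation theory.

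## IV. Interacting theory at finite N

Put $K=\exp(\ln^2N)$. We call a momentum, or a neuron carrying it, *soft* if $|k|\le K$ and *hard* otherwise.

**Proposition 2.** Suppose that, for some $\epsilon\in(0,1)$ and all large $\Lambda$, a sequence of fixed-amplitude networks satisfies
$$\begin{aligned}&h_k\le\tfrac12(1-\epsilon)\ln N&&\text{for soft }k,\\ &h_k\le4(1-\epsilon)\ln|k|\ \text{ and }\ p_k\le C_k&&\text{for hard }k.\end{aligned}\tag{11}$$
Then it realizes $\phi^4_2$.

The proof compares the energy that resonant neurons can gain with the entropy they lose by being resonant.

### A. Energy and entropy of resonances

Given an ordering of the neurons, call $i$ *predictable* if $b_i=\pm b_u\pm b_v\pm b_w$ for some earlier neurons $u,v,w$, not necessarily distinct. Let $q_i$ be the fraction of orderings in which $i$ is predictable. Averaging over orderings is a device familiar from entropy proofs in combinatorics [14].

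A resonant neuron has $q_i\ge1/4$. If $n$ neurons share a momentum up to sign, each has $q_i\ge1-1/n$. Define
$$\omega_i=\begin{cases}1,&b_i=0,\\ q_i/2,&b_i\ne0.\end{cases}$$

**Lemma 3 (energy).** Let $A,\delta>0$. There is a constant $c=c(A,\delta,g)$ such that every configuration with all $A_i\le A$ satisfies
$$-H\le(1+\delta)\sum_i\omega_ih_{b_i}+cN .$$

The proof is in the Appendix.

**Lemma 4 (entropy).** Suppose $p_k\le C_k$ for hard $k$, and fix $\eta\in(0,2)$. For large $N$ and any function $F\ge0$,
$$\mathbb E\exp\Big[\sum_{i\text{ soft}}F(b_i)+(2-\eta)\sum_{i\text{ hard}}q_i\ln|b_i|\Big]\le\Big[1+N^{-2}+\sum_{k\text{ soft}}p_k\big(e^{F(k)}-1\big)\Big]^N .$$

*Proof.* By Jensen's inequality, it suffices to fix an ordering and replace $q_i$ by the indicator that $i$ is predictable. Reveal the neurons in that order. Given the earlier ones, at most $8N^3$ values of $b_i$ are predictable. The hard values among them contribute at most
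$$8N^3\max_{|k|>K}p_k|k|^{2-\eta}\le8N^3K^{-\eta}/V\le N^{-2}$$
to the conditional expectation of the $i$th factor. That expectation is thus at most the bracket on the right. ∎

### B. Proof of Proposition 2

Since $\sum_kp_k=1$, we have $\max_kB_k\ge D_\Lambda$. With (11) this gives $L^2\le cN(L+\ln N)$, so $L=O(N)$. The amplitudes obey
$$A_i^4=\frac{4h_{b_i}}{gN},\tag{12}$$
so they are uniformly bounded and Lemma 2 applies.

We will show that, for some $E_0$ and all large $\Lambda$,
$$\mathbb P(-H>E)\le e^{-(1+\epsilon/2)E}\qquad(E\ge E_0).\tag{13}$$
Hölder's inequality and Lemma 2 then make $e^{-H+\int J\phi}$ uniformly integrable, and convergence in law gives $Z_N(J)\to Z(J)$.

**Large energies, $E\ge N\sqrt{\ln N}$.** Apply Lemma 4 with $F(k)=(1+\epsilon)h_k$ and $\eta=2\epsilon^2$. Using $e^F-1\le Fe^F$ and $p_kh_k=C_k\sqrt{gh_k/N}$, we find
$$\sum_{k\text{ soft}}p_k(e^{F(k)}-1)\le cD_K\sqrt{\frac{\ln N}N}\;N^{(1-\epsilon^2)/2}\longrightarrow0 .$$
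For hard neurons, (11) gives $(1+\epsilon)\omega_ih_{b_i}\le(2-\eta)q_i\ln|b_i|$. Hence $\mathbb E\exp[(1+\epsilon)\sum_i\omega_ih_{b_i}]\le2^N$. By Lemma 3,
$$\mathbb P(-H>E)\le2^N\exp\Big[-\frac{1+\epsilon}{1+\delta}(E-cN)\Big].$$
Since $N=o(E)$, a sufficiently small $\delta$ gives (13).

**Two estimates for the remaining range.** Let $E_0\le E\le N\sqrt{\ln N}$. Following Nelson [10], we choose a cutoff that depends on the energy:
$$\kappa=\min\{K,\exp(E^{1/3})\},\qquad X=\sum_{|b_i|\le\kappa}A_i^2 .$$
Then $\mathbb EX\le2D_\kappa\le cE^{1/3}$. Each summand of $X$ is at most $\zeta=c\sqrt{\ln N/N}$. The Chernoff bound $\mathbb P(X\ge x)\le(e\,\mathbb EX/x)^{x/\zeta}$ gives, for any fixed $a>0$ and sufficiently large $E_0$,
$$\mathbb P(X\ge a\sqrt E)\le\exp\Big[-c\sqrt{\frac{EN}{\ln N}}\,\ln E\Big]\le e^{-3E}.\tag{14}$$
For the last step, $\ln E/\sqrt E$ is decreasing, so the exponent has modulus at least $c'E(\ln N)^{1/4}$ throughout the range.

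Next, let $\Sigma$ be the sum of $\ln|b_i|$ over the resonant hard neurons. Lemma 4 with $F=0$ and $\eta=1$ gives
$$\mathbb P(\Sigma\ge x)\le2e^{-x/4}.\tag{15}$$

**Intermediate energies, $\ln^6N\le E\le N\sqrt{\ln N}$.** Here $\kappa=K$. By (11) and (12), a hard neuron satisfies
$$A_i^2\le c\sqrt{\frac{\ln|b_i|}N}\le\frac{c\ln|b_i|}{\sqrt N\ln N}.$$
Delete the non-resonant hard neurons, which leaves $H$ unchanged, and apply (5):
$$-H\le c\Big(X+\frac\Sigma{\sqrt N\ln N}\Big)^2 .$$
So $-H>E$ requires $X\ge a\sqrt E$ or $\Sigma\ge a\sqrt{EN}\ln N$, for a fixed $a>0$. The second threshold is at least $aE(\ln N)^{3/4}$. Equations (14) and (15) give (13).

**Small energies, $E_0\le E\le\ln^6N$.** Here $\kappa=\exp(E^{1/3})$. Put $\kappa'=\exp(\ln^7N)$. By (15), $H=H_{\kappa'}$ outside an event of probability at most $e^{-3E}$.

By (11) and (12), Lemma 1 applies with $\zeta=N^{-1/3}$. Take $n=\lceil E\rceil$. For large $E_0$ and $N$, the right side of (10) is at most $e^{-2}$. Markov's inequality gives
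$$\mathbb P(|H_{\kappa'}-H_\kappa|>1)\le e^{-4E}.$$
Finally, (5) and (14) give $\mathbb P(-H_\kappa>E-1)\le e^{-3E}$. These three bounds imply (13). ∎

## V. Condensation at zero momentum

### A. Trial configurations

The following lower bound applies to any cosine network. For each $k$, choose an event $\Omega_k\subset\{b=k\}$ that depends only on $(b,A)$. Let $\rho_k>0$ be its probability, and define $B_k$ by
$$\mathbb E[A\,|\,\Omega_k]=\sqrt{2B_k/N}.$$
For fixed amplitudes we take $\Omega_k=\{b=k\}$. Then $\rho_k=p_k$ and $B_k$ agrees with (2).

A *trial configuration* consists of deterministic neurons $\sqrt{2B_{k_i}/N}\cos(k_i\cdot x+\theta_i^0)$. Denote its vertex by $H_{\rm tr}$. In (7), impose $\Omega_{k_i}$ and $|\theta_i-\theta_i^0|\le1/\ln N$ on neuron $i$. The phase average multiplies every trial neuron by the same factor $1-o(1)$, so
$$\ln\mathbb E[e^{-H};\,b_i=k_i\text{ for all }i]\ge-(1-o(1))H_{\rm tr}+\sum_i\ln\rho_{k_i}-N\ln(\pi\ln N).\tag{16}$$

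As a first example, take all trial neurons equal to $\pm\sqrt{2B_k/N}\cos k\cdot x$, with signs summing to $\sqrt{3N}+O(1)$. By (4), the polynomial $e_4$ of the signs equals $-N^2/4+O(N)$. Therefore
$$\ln Z_N\ge(1-o(1))\,\gamma_k\,gB_k^2+N\ln\rho_k-N\ln(\pi\ln N),\tag{17}$$
where $\gamma_0=1$ and $\gamma_k=3/8$ for $k\ne0$.

### B. Proof of Theorem 1

In this family $B_k=B(k^2+1)^\alpha\le B$. For $\alpha=0$ we have $p_k=C_k/B\le C_k$. For $\alpha<0$ we have $B\asymp\Lambda^{2|\alpha|}$, so there are no hard momenta when $N\ge cN_c$ and $\Lambda$ is large.

**(a)** Here $h_k\le\ln B/(1+\epsilon)$ and $\ln N\ge(2-o(1))\ln B$. Thus (11) holds with a smaller $\epsilon$, and Proposition 2 applies.

**(b)** Use (17) at $k=0$, where $p_0=C_0/B$. Since $\ln\ln N=o(\ln B)$,
$$\ln Z_N\ge\big(1-N/N_c-o(1)\big)gB^2 .\tag{18}$$

**(c)** Now $h_0\sim\tau^{-1}\ln B$ and $\ln N\sim2\ln B$, and the amplitudes tend to zero. Let $n$ be the number of neurons with $b_i\ne0$. Fix $t$ with $0\le t\le\min\{\tau^{-1}-1,(2\tau)^{-1}\}$.

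Apply Lemma 3, and reveal the neurons in order as in Lemma 4. For soft $k\ne0$, use $\omega_i\le1/2$ and the convexity bound
$$e^{(1+\delta)h_k/2}\le1+(B_k/B)\,e^{(1+\delta)h_0/2}.$$
Predictable hard momenta contribute at most $cN^3K^{-2}e^{h_0}=o(1)$. Since $p_kB_k=C_k$, we obtain
$$\mathbb E[e^{-H}B^{tn}]\le e^{cN}\Big[\frac{C_0}Be^{(1+\delta)h_0}+B^t\Big(2+\frac{D_K}Be^{(1+\delta)h_0/2}\Big)\Big]^N .$$
By the choice of $t$, the bracket is at most $B^{(1+\delta)/\tau-1+o(1)}$. As $\delta$ is arbitrary and $N\ln B\sim\tau gB^2$,
$$\ln\mathbb E[e^{-H}B^{tn}]\le(1-\tau+o(1))\,gB^2 .$$
For $t=0$ this matches (18). For $t>0$ it bounds the interacting mean of $B^{tn}$ by $B^{o(N)}$, so $n/N\to0$ in probability.

Replacing $g$ by $sg$ replaces $\tau$ by $\tau/s$. Hence $\ln\mathbb Ee^{-sH}\sim(s-\tau)gB^2$ for every $s>\tau$. Markov's inequality on either side of $s=1$ shows that $H/(gB^2)\to-1$ in interacting probability. By (4),
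$$\overline{(S_1^2-3S_2)^2}+6\,\overline{(4B^2-S_2^2)}=24\,(H/g+B^2)-\overline{(8S_1S_3-6S_4)} .$$
Both terms on the left are nonnegative, because $S_2\le2B$. By (6) and $S_1^4\le2(S_1^2-3S_2)^2+72B^2$, both are $o(B^2)$ in probability. Since $(2B-S_2)^2\le4B^2-S_2^2$, it follows that $\|\phi^2-6B\|_2=o(B)$. ∎

The fraction of neurons at zero momentum is thus asymptotically one for every $\tau<1$. The limiting free energy $\max(1-\tau,0)$ has a kink at $\tau=1$, so the transition is of first order.

## VI. Improved sampling and the minimal width

### A. Proof of Theorem 2(a)

The shell sums of Section II give $\sum_{|k|\le\Lambda}C_k/\nu_k\sim\sqrt L/\pi$. Therefore, uniformly in $k$,
$$B_k\sim\frac{\nu_k\sqrt L}\pi,\qquad h_k=(4+o(1))\,\nu_k^2\,\frac{N_*}N .$$
The hard conditions in (11) follow, with a smaller $\epsilon$.

If $\ln^2N\le L^{1/3}$, every soft momentum has $\nu_k=1$, so $h_k\le4$. Otherwise $L<\ln^6N$, and $h_k=O(L^2/N)\to0$ for every $k$. The soft condition holds in both cases, and Proposition 2 applies. ∎

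### B. Proof of Theorem 2(b): the pairing instability

Two neurons with equal momenta and amplitudes, and with phases differing by $\pi$, cancel in $S_1$ but add in $S_2$. Such pairs leave the field unchanged, yet by (4) they can lower the vertex. We show that below $N_*$ no distribution avoids both this instability and single-mode condensation.

**1. Reduction to effective amplitudes.** By (1),
$$C_k=\int_0^\infty\mathbb P\big(b=k,\ NA^2/2\ge y\big)\,dy .$$
The values of $y$ at which the integrand is less than $C_k/[L(1+y)^2]$ contribute at most $C_k/L$. The integrand never exceeds $\mathbb P(b=k)$. The other values of $y$ therefore include some $y_k\ge(1-2/L)C_k/\mathbb P(b=k)$.

Choose $\Omega_k=\{b=k,\ NA^2/2\ge y_k\}$ in Section V A. Then $B_k\ge y_k$, so
$$\rho_k\ge\frac{C_k}{L(1+B_k)^2},\qquad\sum_{|k|\le\Lambda}\frac{C_k}{B_k}\le1+o(1).\tag{19}$$

**2. Large amplitudes.** Let $\hat B=\max_kB_k$. By (19), $\hat B\ge cL\ge c'N$. If $g\hat B^2\ge9NL$, then (17) gives
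$$\ln Z_N\ge\big(\tfrac38-o(1)\big)g\hat B^2-2NL-O(N\ln\hat B)\ge cL^2 .$$
We may therefore assume $g\hat B^2<9NL$. This forces $N\asymp L$ and $\hat B\asymp L$. In particular, all trial amplitudes are bounded and $\ln\rho_k\ge-cL$ for every $k$.

**3. An unstable shell.** Fix a small $\eta>0$ and put $\beta_j=\sqrt{4(1+\eta)Nj/g}$. We claim that, for some integer $j\in[\eta L,L]$, the set
$$\mathcal M=\{k:\ e^{j-1}<|k|\le e^j,\ B_k\ge\beta_j\}$$
satisfies $\sum_{k\in\mathcal M}C_k\ge\eta/2\pi$. Otherwise,
$$\sum_k\frac{C_k}{B_k}\ge\frac{1-\eta-o(1)}{2\pi}\sum_{\eta L\le j\le L}\frac1{\beta_j}=(1-o(1))\frac{(1-\eta)(1-\sqrt\eta)}{\sqrt{1+\eta}}\sqrt{\frac{N_*}N}.$$
For $\eta$ small in terms of $\epsilon$, this contradicts (19).

Fix such a $j$. Then $|\mathcal M|\ge ce^{2j}$, and $\rho_k\ge ce^{-2j}L^{-3}$ on $\mathcal M$.

**4. A background field from few neurons.** Choose $P(t)=\sum_{r=1}^{r_0}a_r\cos rt$ with $\|P^2-1\|_2\le\eta$. A Fejér mean of $\operatorname{sgn}\cos t$ will do.

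By (19), the momenta with $B_k<\sqrt L$ have $\sum C_k\le2\sqrt L$. Consider those $k$ with $|k|\le\Lambda/r_0$ for which $B_{rk}<\sqrt L$ for some $r\le r_0$. Since $C_k\le r^2C_{rk}$, they have $\sum C_k\le2r_0^3\sqrt L$. This is $o(D_{\Lambda/r_0})$. Hence there is a $k_0\ne0$ with $|r_0k_0|\le\Lambda$ and $B_{rk_0}\ge\sqrt L$ for $1\le r\le r_0$.

Place $\lceil L^{4/5}\rceil$ trial neurons at each $rk_0$. Add one more at $k_0$ if needed to leave an even number $2n$ of neurons unused. At each of these momenta the amplitudes sum to at least $cL^{4/5-1/4}$, which is much larger than $\sqrt L$.

Two or more complex numbers of equal modulus can be rotated to give any sum whose modulus is at most the sum of their moduli. Thus, for any $\sigma=O(L)$, suitable phases make these neurons sum to $\sqrt{3\sigma}\,P(k_0\cdot x)$. They contribute $O(L^{4/5})$ to $S_2$, and at least $-cL^{9/5}$ to $\sum_i\ln\rho_{k_i}$.

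**5. The pairs.** Split the other $2n=N-o(N)$ neurons into fixed pairs. Give the pairs distinct momenta from $\mathcal M$, and give the two members of each pair phases differing by $\pi$.

Their contribution to $S_1$ vanishes. Their contribution to $S_2$ is a constant $\sigma$ plus an oscillating term of norm $\|\cdot\|_2=O(\sqrt N)$, where
$$(1-o(1))\beta_j\le\sigma\le\hat B .$$
In particular $\sigma\asymp L$. Use this $\sigma$ in step 4. Equations (4) and (6) give $24\,\overline{e_4}\le(9\eta^2-6+o(1))\sigma^2$. Hence, uniformly in the choice of pair momenta,
$$-H_{\rm tr}\ge\big(1-\tfrac32\eta^2-o(1)\big)(1+\eta)Nj .$$

There are at least $(|\mathcal M|/2)^n$ such choices, and they give disjoint events in (16). Summing over them, the pairs contribute a probability factor at least
$$\big(c\,e^{2j}\,e^{-4j}L^{-6}\big)^n\ge e^{-Nj-O(L\ln L)} .$$
Since $Nj\asymp L^2$, we conclude for small $\eta$ that
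$$\ln Z_N\ge\Big[(1+\eta)\big(1-\tfrac32\eta^2\big)-1-o(1)\Big]Nj\ge cL^2 .\qquad∎$$

### C. Comparison with the conventional vertex

The logarithmic width depends on using distinct neurons. Suppose that $H$ is replaced by the Wick polynomial (8), evaluated at $\phi$ with $\kappa=\Lambda$. Take any fixed-amplitude network with $p_0\ge1/N$ and $L\ll N\ll L^2/\ln L$. The networks (9) in this range are examples.

Put $v=\sqrt{3D_\Lambda/(2NB_0)}$, so that $c/N\le v=o(1)$. The event that all $b_i=0$ and all $\cos\theta_i\in[v,1.1v]$ has probability $e^{-O(N\ln N)}$. On it $\phi^2/(3D_\Lambda)\in[1,1.21]$, so the vertex is at most $-gD_\Lambda^2/5$. The partition function therefore diverges, at widths where (9) with the distinct-neuron vertex realizes $\phi^4_2$.

## VII. Summary and outlook

The vertex of Sen and Vaidya is not normalizable with Gaussian output weights. With fixed amplitudes and enough neurons, it gives a non-perturbative construction of $\phi^4_2$ on the torus, at every positive coupling and without counterterms.

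Two instabilities determine how many neurons are enough. For uniform sampling, propagator sampling and the power laws between them, the neurons condense at zero momentum below $N_c=gB^2/\ln B$. Moving probability toward low momenta postpones this transition until pairing at high momenta takes over. Below $\lambda V\ln(\Lambda/m)/4\pi^2$, every network of independent, identically distributed cosine neurons with the exact cutoff propagator collapses. The distribution (9) attains this bound.

Several questions remain open. We have not obtained rates of convergence or estimated the cost of sampling, so a small width does not by itself imply an efficient simulation. We have not described the critical windows. Below threshold, we have proved that the partition function and the vertex diverge, but we have not determined the limits of the normalized smeared correlators. Finally, the stability proof is two-dimensional. In three dimensions a mass counterterm is needed, and the minimal width for this vertex is unknown.

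## Appendix: Proof of the energy bound

Put $Y=N\sum_i\omega_iA_i^4$, so that $gY/4=\sum_i\omega_ih_{b_i}$ by (12). It suffices to prove, for small $\delta>0$, that
$$-\overline{e_4}\le\big(\tfrac14+O(\delta)\big)Y+cN,\tag{A1}$$
where the constant in $O(\delta)$ is absolute and $c=c(A,\delta)$.

Let $R$ be the set of resonant neurons, on which $\omega_i\ge1/8$. Split it into
$$G=\{i\in R:\ q_i\ge\tfrac12-\delta\},\qquad U=R\setminus G .$$
A superscript $G$ means that only the neurons in $G$ are used. A neuron in $U$ shares its momentum, up to sign, with no other neuron.

**1. The resonances of a neuron in $U$ are covered by few pairs.** This is the sunflower argument of Erdős and Rado [15]. For $i\in U$, let $\mathcal L_i$ be the family of triples that form a resonant set together with $i$. Generate the random ordering by giving each neuron an independent uniform time in $[0,1]$.

Suppose that $\mathcal L_i$ contains $s$ triples that are either pairwise disjoint, or share one neuron and are otherwise disjoint. Conditioning on the time $t$ of neuron $i$ gives, in both cases,
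$$q_i\ge\int_0^1t\,\big[1-(1-t^3)^s\big]\,dt .$$
The integral tends to $1/2$ as $s\to\infty$. Fix $s=s(\delta)$ so that it is at least $\frac12-\delta$. Then no such $s$ triples exist.

A maximal disjoint subfamily of $\mathcal L_i$ now provides at most $3s$ neurons that together meet every triple. For each such neuron $u$, remove $u$ from the triples containing it, and take a maximal disjoint family of the resulting pairs. This provides at most $2s$ further neurons that together meet all those triples.

We obtain a list $\mathcal P_i$ of at most $6s^2$ pairs, none containing $i$, such that every triple in $\mathcal L_i$ contains a pair from the list.

**2. Removing $U$.** Assign each resonant set $Q$ that meets $U$ to its smallest element $i\in U$ and to the first pair $\{u,v\}\in\mathcal P_i$ contained in $Q$. Fix a label $(i,\{u,v\})$ that receives at least one set. Its sets have the form $\{i,u,v,w\}$.

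At most four of these $w$ lie in $U$, because $b_w$ has at most four possible values up to sign. Conversely, let $w\in G$ lie outside all the pairs of $\mathcal P_i$. If $\{i,u,v,w\}$ is resonant, it is assigned to this label. If it is not resonant, its spatial average is zero.

The total contribution of the label therefore differs from $\overline{\varphi_i\varphi_u\varphi_vS_1^G}$ by at most $(12s^2+4)A_iA^3$. Summing over the labels gives
$$\big|\overline{e_4}-\overline{e_4^G}\big|\le c\,\big(1+\|S_1^G\|_4\big)\sum_{i\in R}A_i .$$
By Hölder's inequality, $\sum_{i\in R}A_i\le N^{1/2}(8Y)^{1/4}$. Young's inequality with exponents $2,4,4$ yields
$$\big|\overline{e_4}-\overline{e_4^G}\big|\le\delta Y+\delta\|S_1^G\|_4^4+cN .\tag{A2}$$

**3. Minimizing over the field.** By (4) and (6), pointwise,
$$\begin{aligned}24\big[e_4^G-\delta(S_1^G)^4\big]&\ge(1-25\delta)(S_1^G)^4-6(S_1^G)^2S_2^G+(3-\delta)(S_2^G)^2-c\\ &\ge-(6+O(\delta))(S_2^G)^2-c .\end{aligned}$$
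Together with (A2), this gives
$$-\overline{e_4}\le\big(\tfrac14+O(\delta)\big)\|S_2^G\|_2^2+\delta Y+cN .\tag{A3}$$

**4. The norm of $S_2^G$.** The neurons in $G$ are of three kinds.

- If $b_i=0$, then $\|\varphi_i^2\|_2\le A_i^2=\sqrt{\omega_i}\,A_i^2$.
- If $b_i\ne0$ and $q_i\ge3/4$, then $\|\varphi_i^2\|_2=\sqrt{3/8}\,A_i^2\le\sqrt{\omega_i}\,A_i^2$.
- Otherwise, write $\varphi_i^2=\frac12A_i^2+\frac12A_i^2\cos(2b_i\cdot x+2\theta_i)$. The constant part is at most $(1-2\delta)^{-1/2}\sqrt{\omega_i}\,A_i^2$. At most three neurons of this kind share a momentum up to sign. By orthogonality, the sum of their oscillating parts has norm at most $c\sqrt N$.

By Cauchy–Schwarz, $\sum_i\sqrt{\omega_i}\,A_i^2\le\sqrt Y$. The triangle inequality therefore gives
$$\|S_2^G\|_2\le(1-2\delta)^{-1/2}\sqrt Y+c\sqrt N ,$$
and hence $\|S_2^G\|_2^2\le(1+O(\delta))Y+cN$. Substituting this in (A3) proves (A1), and with it Lemma 3. ∎
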